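# HOW MUCH LARGER CAN THE TRUE SPECTRAL GAP OF A METASTABLE DIFFUSION BE THAN THE SYMMETRIZED ONE?

Claude

*Autonomous unpublished manuscript*

*We compare the exponentially small eigenvalues of $\frac12\Delta+\beta B\cdot\nabla$, on a compact manifold of dimension $d$, with those of its symmetrization. For uniformly bounded drifts they agree up to a factor $O(\beta^d)$, and a family of drifts depending on $\beta$ attains this order on every manifold. For a fixed smooth drift the factor is $O(\beta^{(d+1)/2})$. For $d\ge5$ and $\eta>0$ we construct a fixed smooth drift on a flat torus for which it is at least $\beta^{d/2-1-\eta}$.*

## 1. Introduction.

Let $M$ be a compact connected Riemannian manifold of dimension $d$, without boundary. For a smooth vector field $B$, which may depend on $\beta$, consider

$$L=\tfrac12\Delta+\beta B\cdot\nabla .$$

Let $\pi=\rho\,dx$ be the invariant distribution, $L^*$ the $\pi$-adjoint and $\tilde L=(L+L^*)/2$. Denote by $C(\beta)$ and $\tilde C(\beta)$ the spectral gaps of $L$ and $\tilde L$. The first is the true rate of convergence. The second is the one that Dirichlet form methods estimate, and $\tilde C\le C$.

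Deuschel and Mazza (1994) proved that the two gaps are logarithmically equivalent for Freidlin–Wentzell chains. Their Theorem 6.1.6 gives $C/\tilde C=e^{o(\beta)}$ for diffusions under three hypotheses:

1. The drifts $B_\beta$ converge uniformly.
2. The limit satisfies Assumption A of Freidlin and Wentzell (1984), which allows only finitely many recurrent classes.
3. Their condition (6.1.7) holds: the drifts $B_\beta^*$ of $L^*$ converge uniformly, and $\beta^{-1}\nabla\cdot(B^*_\beta-B_\beta)\to0$.

The aim of this paper is to find how far the factor $e^{o(\beta)}$ can be lowered. We work in the metastable regime $\tilde C(\beta)\le e^{-H\beta}$, where $H>0$ is fixed.

In Theorem 2.3.1 we assume only metastability and a uniform bound on $B$, and obtain

$$C(\beta)\le K\beta^{d}\,\tilde C(\beta).\tag{1.1}$$

If $B$ is also bounded in $C^3$, in particular if it does not depend on $\beta$, then

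$$C(\beta)\le K\beta^{(d+1)/2}\,\tilde C(\beta).\tag{1.2}$$

The same comparisons hold for all exponentially small eigenvalues.

Our main results are two examples. Theorem 3.1.1 shows that (1.1) is sharp up to a constant on every $M$. Even under all the hypotheses of Deuschel and Mazza, $\beta^d$ cannot be divided by any prescribed function tending to infinity. These drifts depend on $\beta$. Theorem 4.1.1 gives, for $d\ge5$ and $\eta>0$, a single $C^\infty$ drift on a flat torus with exponentially small gaps and

$$C(\beta)\ge\beta^{d/2-1-\eta}\,\tilde C(\beta)\quad\text{for all large }\beta.\tag{1.3}$$

Thus the worst exponent is $d$ for bounded drifts and $d/2+O(1)$ for fixed smooth drifts. We do not close the gap of $3/2$ between the exponents in (1.2) and (1.3).

The known sharp results concern much more regular situations. For Gibbs measures with a Morse potential, the Eyring–Kramers formulas of Landim, Mariani and Seo (2019), Le Peutrec and Michel (2020) and Bony, Le Peutrec and Michel (2022) give prefactors which differ from the reversible ones by constants. See Bouchet and Reygner (2016) for the non-Gibbsian case. For finite chains, Mehta and Schulman (2020, Lemma 6) compare the gaps with a loss depending on the number of states and on the smallest stationary mass. Chatterjee (2025) and Xu (2026) compare $\tilde C$ with a singular value gap.

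Both examples use a familiar mechanism: a one-way current crosses a long corridor faster than diffusion does [cf. Chen, Lovász and Pak (1999) and Gaudillière and Landim (2014)]. At speed $\beta$ and length $\ell$ the gain is $\beta\ell$. The difficulty is to fill the manifold with such a corridor without creating short cuts. For bounded drifts we use a Peano curve with widening gaps, in the spirit of Osgood (1903). A fixed smooth field cannot contain fine walls, so we let it run a counter, embedded in the flow by the method of Moore (1991) and Tao (2017).

The paper is organized as follows. In Section 2 we prove (1.1) and (1.2). Section 3 contains the bounded example and Section 4 the smooth one. A semiconvexity estimate is proved in the Appendix.

## 2. Comparison of the two spectra.

### 2.1. Preliminaries.

Throughout, $\beta$ is large, and $K,c$ are positive constants, independent of $\beta$, which may change from line to line. Write $D(x,r)$ for closed balls and

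$$\mathcal E(f)=\tfrac12\int|\nabla f|^2d\pi=\Re\langle-Lf,f\rangle_\pi .$$

Let $0=\lambda_1,\lambda_2,\dots$ be the eigenvalues of $-L$, with algebraic multiplicities, in order of increasing real part. Let $0=\tilde\lambda_1<\tilde\lambda_2\le\cdots$ be those of $-\tilde L$. Thus $C=\Re\lambda_2$ and $\tilde C=\tilde\lambda_2$. The next lemma is a classical consequence of Ky Fan's principle.

**2.1.1. LEMMA.** *For $j\ge2$, $\Re\lambda_j\ge\tilde\lambda_j/(j-1)$.*

PROOF. Let $e_1,\dots,e_j$ be an orthonormal basis of an invariant subspace belonging to $\lambda_1,\dots,\lambda_j$. Then $\sum_{i\le j}\Re\lambda_i=\sum_{i\le j}\mathcal E(e_i)\ge\sum_{i\le j}\tilde\lambda_i$. □

We treat two cases together:

- **(B0)** $\|B\|_\infty\le A$, and we set $w=\beta^{-1}$.
- **(B3)** $\|B\|_{C^3}\le A$, and we set $w=\beta^{-1/2}$.

Put $\kappa=\beta w^{1-d}$, which equals $\beta^d$ or $\beta^{(d+1)/2}$.

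The density solves $\frac12\Delta\rho=\beta\nabla\cdot(\rho B)$. Harnack's inequality on balls of radius $1/\beta$ [Gilbarg and Trudinger (2001), Theorem 8.20] gives in both cases

$$\rho(x)\le Ke^{K\beta\,\mathrm{dist}(x,y)}\rho(y).\tag{2.1.2}$$

**2.1.3. LEMMA.** *Under* (B3), $|\nabla\log\rho|\le K\beta$ *and* $\nabla^2\log\rho\ge-K\beta$.

The proof is given in the Appendix.

### 2.2. Increments of the stationary diffusion.

Let $X_t$ be the stationary diffusion generated by $L$.

**2.2.1. LEMMA.** *There is a continuous map $Y:M\to M$ such that $\mathrm{dist}(x,Y(x))\le10w$ and $\rho\ge c\rho(x)$ on $D(Y(x),5w)$.*

PROOF. Under (B0), take $Y(x)=x$ and use (2.1.2).

Under (B3), let $p=\nabla\log\rho(x)$, $\hat p=p/\max(|p|,1/w)$ and $Y(x)=\exp_x(10w\hat p)$. A point of $D(Y(x),5w)$ has the form $\exp_xv$ with $|v-10w\hat p|\le6w$. If $|p|\ge1/w$, then $p\cdot v\ge0$. Otherwise $|p\cdot v|\le16$. By Lemma 2.1.3,

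$$\log\rho(\exp_xv)\ge\log\rho(x)+p\cdot v-K\beta|v|^2\ge\log\rho(x)-K.\qquad\square$$

**2.2.2. LEMMA.** *For $a\in M$ and $\theta,t>0$, the probability that $X$ visits $\{x\in D(a,11w):\rho(x)\le\theta\}$ before time $t$ is at most $K\theta(w^d+\beta tw^{d-1})$.*

PROOF. Assume the set is not empty. We first enclose it in a set $F\subset D(a,11w)$ which is convex in normal coordinates at $a$, and on which $\rho\le K\theta$. Under (B0) the ball itself will do. Under (B3), the function $\log\rho+K_1\beta|x|^2$ is convex on the ball for some $K_1$, and we take its sublevel set at height $\log\theta+121K_1$.

Let $F^+$ be the $1/\beta$-neighborhood of $F$. By (2.1.2) and Steiner's formula for convex sets,

$$\pi(F^+)\le K\theta w^d,\qquad \pi(F^+\setminus F)\le K\theta w^{d-1}/\beta .$$

A path which starts outside $F^+$ and reaches $F$ passes at distance $1/(2\beta)$ from $F$. From such a point it stays in $F^+\setminus F$ for a time $\beta^{-2}$ with probability at least $c$. On the other hand, the expected time spent in $F^+\setminus F$ before $t+\beta^{-2}$ is $(t+\beta^{-2})\pi(F^+\setminus F)$. Hence the probability of a visit is at most

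$$\pi(F^+)+K(\beta^2t+1)\pi(F^+\setminus F).\qquad\square$$

For reversible processes, $E|h(X_t)-h(X_0)|^2\le2t\,\mathcal E(h)$. This is the Markov type inequality of Ball (1992). The following proposition replaces it.

**2.2.3. PROPOSITION.** *For smooth $h$ and $t>0$,*

$$E|h(X_t)-h(X_0)|^2\le K\kappa\,\big(t+e^{K\sqrt\beta}\big)\,\mathcal E(h).$$

PROOF. Fix a maximal $w$-separated set. It has at most $Kw^{-d}$ points. For each of its points $a$, let $h_a$ be the Riemannian average of $h$ on $D(a,w)$, and put

$$\theta_a=\min_{D(a,4w)}\rho,\qquad \mathcal E_a=\int_{D(a,4w)}|\nabla h|^2d\pi .$$

Then $\sum_a\mathcal E_a\le K\mathcal E(h)$. If $\mathrm{dist}(a,a')\le2w$, the Poincaré inequality gives

$$|h_a-h_{a'}|^2\le Kw^{2-d}\mathcal E_a/\theta_a .$$

Call $a$ *visited* if $Y(X_s)\in D(a,w)$ for some $s\le t$. In that case $X_s\in D(a,11w)$, and $\rho(X_s)\le K\theta_a$ by Lemma 2.2.1. So Lemma 2.2.2 bounds the probability that $a$ is visited.

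Let $a(x)$ be a net point nearest to $Y(x)$. Since $Y(X_s)$ is continuous, $a(X_0)$ and $a(X_t)$ are joined by a self-avoiding chain of visited points with steps of length at most $2w$. By the Cauchy–Schwarz inequality,

$$E|h_{a(X_t)}-h_{a(X_0)}|^2\le Kw^{-d}\sum_aP(a\text{ visited})\,w^{2-d}\frac{\mathcal E_a}{\theta_a}\le K(w^{2-d}+\kappa t)\,\mathcal E(h).$$

Finally, (2.1.2) and the Poincaré inequality on the balls $D(a,11w)$ give

$$E|h(X_0)-h_{a(X_0)}|^2\le Kw^2e^{K\beta w}\mathcal E(h).$$

The same holds at time $t$, and $\beta w\le\sqrt\beta$. □

### 2.3. The exponentially small eigenvalues.

**2.3.1. THEOREM.** *Let $A,H>0$. There are $K$ and $\beta_0$, depending only on $M$, $A$ and $H$, with the following property. If $\beta\ge\beta_0$, $j\ge2$ and $\tilde\lambda_j\le e^{-H\beta}$, then*

$$\frac{\tilde\lambda_j}{j-1}\le\Re\lambda_j\le K\kappa\,\tilde\lambda_j,$$

*where $\kappa=\beta^d$ under* (B0) *and $\kappa=\beta^{(d+1)/2}$ under* (B3).

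PROOF. Only the upper bound remains. Cover $M$ by $k$ balls whose radius is independent of $\beta$ and so small that, by (2.1.2), $\rho$ varies by a factor of at most $Ke^{H\beta/4}$ on each. A function with zero $\pi$-mean on every ball satisfies $\|f\|^2\le Ke^{H\beta/4}\mathcal E(f)$. Hence $\tilde\lambda_{k+1}\ge e^{-H\beta/2}$ and $j\le k$.

Let $\Pi_i$ be the projection on the first $i$ eigenfunctions of $\tilde L$. Put

$$s=A_1\kappa\tilde\lambda_j,\qquad R=s(s-L)^{-1}=\int_0^\infty se^{-st}e^{tL}dt,$$

where the constant $A_1$ is chosen below. The operator $R$ is a compact contraction. Since $\mathcal E(Rf)\le s\|f\|^2$,

$$\|(1-\Pi_k)R\|^2\le s/\tilde\lambda_{k+1}=o(1).$$

By Proposition 2.2.3 and Jensen's inequality,

$$\|(R-1)\Pi_j\|^2\le K\kappa\big(s^{-1}+e^{K\sqrt\beta}\big)\tilde\lambda_j=K/A_1+o(1).$$

Set $R_0=\Pi_kR(1-\Pi_j)+\Pi_j$. This operator has rank at most $k$ and norm at most $2$, and it fixes the range of $\Pi_j$. Moreover

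$$\|R-R_0\|\le(K/A_1)^{1/2}+o(1).$$

Choose a circle with center $1$ and radius in $[1/4,1/2]$ at distance at least $c/k$ from the spectrum of $R_0$. Since $R_0$ vanishes off a reducing subspace of dimension at most $2k$, Cramer's rule bounds its resolvent on this circle by a constant depending only on $k$.

Now take $A_1$ large. The circle then avoids the spectrum of every operator on the segment from $R_0$ to $R$, so the Riesz projections have constant rank. Thus $R$ has at least $j$ eigenvalues $s/(s+\lambda)$ within $1/2$ of $1$. Each of them has $|\lambda|\le s$. □

## 3. Optimality for bounded drifts.

### 3.1. The labyrinth.

**3.1.1. THEOREM.** *On every $M$ there are $c>0$ and smooth fields $B_\beta$ with $\|B_\beta\|_\infty\le1$ such that, for all large $\beta$,*

$$\tilde C(\beta)\le e^{-c\beta}\quad\text{and}\quad C(\beta)\ge c\beta^d\tilde C(\beta).$$

*Given any $\omega(\beta)\to\infty$, one can instead choose $B_\beta$ satisfying all the hypotheses of Theorem 6.1.6 of Deuschel and Mazza (1994), with $\tilde C(\beta)\le e^{-c\beta}$ and $C(\beta)\ge\beta^d\tilde C(\beta)/\omega(\beta)$ for large $\beta$.*

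Let $n$ be a power of $3$ with $\sqrt\beta\le n\le c\beta$, and let $N=n^d$. We construct a drift with $C\ge cN\tilde C$.

Order the points of $\{0,\dots,n-1\}^d$ along Peano's curve. The order runs between opposite corners, consecutive points are neighbors, and the points of every triadic subcube are consecutive.

Now stretch each coordinate so that the distance between $k-1$ and $k$ becomes $3^{v/2}$, where $3^v$ is the largest power of $3$ dividing $k$. The cube still has side at most $3n$. Join consecutive points by straight edges, and call the resulting path a *labyrinth*.

**3.1.2. LEMMA.** *If the edges numbered $s$ and $s'$ are at distance at most $R$, then $|s-s'|\le K(1+R)^{2d}$.*

PROOF. Let $i\ge0$ be minimal with $3^{i/2}>R$. We may assume $3^i\le n$. In each coordinate, the triadic blocks of $3^i$ points are separated by gaps longer than $R$. An edge projects either into a block or onto a gap. Hence, in each coordinate, some block meets the projections of both edges.

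An edge varies in one coordinate only, so both edges have an endpoint in a common triadic subcube of $3^{id}$ points. Therefore $|s-s'|\le3^{id}+1$. □

Fix a chart, and in it two disjoint balls $O_0,O_1$ with centers $p_0,p_1$. Let $U\le0$ be smooth, with $|\nabla U|\le1$, and let it vanish outside these balls. In each ball let $U$ be radial, with minimum $-H$ at the center and no other critical point.

Dilate the chart and the metric by the factor $n$. This does not change $C/\tilde C$, and we use the dilated units until the last step of the proof.

In the chart, draw a closed curve $\Gamma$ consisting of an arc $A_0$, a labyrinth $\Gamma_1$, an arc $A_1$ and a labyrinth $\Gamma_2$, in this order. We arrange that:

- the two cubes are at distance at least $cn$ from each other, and so are the two arcs;
- each arc is polygonal, with a bounded number of segments and length at most $Kn$;
- a point at arclength $s$ from the nearer end of its arc is at distance at least $cs$ from the cubes;
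- $A_i$ passes through $p_i$, and $O_i$ is at distance at least $cn$ from $\Gamma\setminus A_i$.

If $d=1$, take $\Gamma=M$, and let $\Gamma_1,\Gamma_2$ be two intervals, each cut into $n$ equal edges.

Let $r=\mathrm{dist}(\cdot,\Gamma)$ and $r_0=\mathrm{dist}(\cdot,\Gamma_1\cup\Gamma_2)$. Fix a mollifier $\varphi$ supported in the unit ball. Define

$$\Psi=\varphi*\big[3(r\wedge\sqrt n)-(r_0\wedge\sqrt n)\big],\qquad d\mu=e^{-\beta U-\Psi}dx,$$

where $\Psi$ is extended by a constant outside the chart.

Let $J(x)$ be the vector line integral $\oint_\Gamma\varphi(x-y)\,dy$, divided by the Riemannian density. This field is bounded and divergence free. Put $b=e^{\beta U+\Psi}J$ and

$$L=\tfrac12\Delta-\tfrac12\nabla(\beta U+\Psi)\cdot\nabla+b\cdot\nabla .$$

The measure $\mu$ is invariant. The field $b$ is bounded, because $U\le0$ and $\Psi\le K$ on the support of $J$.

For the rest of this section, norms and $\mathcal E$ refer to the unnormalized measure $\mu$. Let $Z_i=\mu(O_i)$ and

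$$Z=\frac{Z_0Z_1}{Z_0+Z_1}=e^{H\beta+o(\beta)} .$$

### 3.2. Estimates for the two gaps.

We extend a function $u:\Gamma\to[0,1]$ to the set $\{r\le\sqrt n+1\}$. Let $\bar u(x)$ be its arclength average with the weight $(2r(x)+2-|x-y|)_+$.

This weight is Lipschitz in $x$, and its integral is at least $1$. Its support in $\Gamma$ has length at most $K(1+r)^d$. Hence

$$|\nabla\bar u(x)|\le K(1+r)^d\ \mathrm{osc}\big(u;\Gamma\cap D(x,2r+2)\big).\tag{3.2.1}$$

If $u$ is constant on each arc and the oscillation is not zero, then $r_0\le2r+2$. At such a point $U=0$ and $\Psi\ge r-K$.

Let $\zeta$ be a Lipschitz cutoff equal to $1$ for $r\le\sqrt n$ and to $0$ for $r\ge\sqrt n+1$. Note that $\Psi\ge2\sqrt n-K$ wherever $r\ge\sqrt n$.

**3.2.2. LEMMA.** $\tilde C\le K/(NZ)$.

PROOF. Let $u=i$ on $A_i$. On edge $s$, let $u=s/N$ in $\Gamma_1$ and $u=1-s/N$ in $\Gamma_2$. By Lemma 3.1.2 and the choice of the arcs, the oscillation in (3.2.1) is at most $K(1+r)^{2d}/N$.

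Let $h_0$ be a fixed smooth function on $M$ equal to $i$ on $O_i$, and set $h=\zeta\bar u+(1-\zeta)h_0$. Then $h=i$ on $O_i$, so $\inf_a\|h-a\|^2\ge Z$. Since $M$ has volume at most $KN$,

$$\mathcal E(h)\le KN\sup_{r\ge0}\frac{e^{-r}(1+r)^{6d}}{N^2}+n^Ke^{-2\sqrt n}\le\frac KN.\qquad\square$$

**3.2.3. LEMMA.** $C\ge c/Z$.

PROOF. For a smooth function $f$, let $f_i$ be its Lebesgue average on the unit ball at $p_i$.

Each point of $O_1$ is joined to $p_1$, and each other point to $p_0$, by a path of length at most $Kn$ along which $U$ does not increase. We have $|\Psi|\le K\sqrt\beta$, and $\beta U$ varies by at most $K\sqrt\beta$ on a unit ball. Chaining Poincaré inequalities along these paths gives

$$\|f-f_01_{M\setminus O_1}-f_11_{O_1}\|^2\le e^{K\sqrt\beta}\mathcal E(f).\tag{3.2.4}$$

In particular $\tilde\lambda_3\ge e^{-K\sqrt\beta}$.

We may assume $C\le e^{-H\beta/2}$, since otherwise there is nothing to prove. By Lemma 2.1.1, $\Re\lambda_3>\Re\lambda_2$. So $\lambda_2=C$ is real. Let $f$ be a real eigenfunction. It has mean zero and $\mathcal E(f)=C\|f\|^2$, and (3.2.4) yields

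$$\|f\|^2\le KZ|f_1-f_0|^2.\tag{3.2.5}$$

Let $g=\zeta\bar u$, where $u$ is now the indicator of $\Gamma_1$. If $\nabla\bar u(x)\ne0$, then $x$ lies within $K(1+r)$ of an endpoint of $\Gamma_1$. Hence $\mathcal E(g)\le K$ by (3.2.1). Also $\|g\|\le e^{K\sqrt\beta}$.

Integration by parts gives

$$\int f\,J\cdot\nabla g\,dx=C\langle f,g\rangle-\mathcal E(f,g).$$

The right side is $O(\mathcal E(f)^{1/2})$, because $C\|f\|\|g\|=\sqrt C\,\|g\|\,\mathcal E(f)^{1/2}$.

The function $J\cdot\nabla g$ is bounded and supported within distance $K$ of the two endpoints of $\Gamma_1$. Its integral is $1$ near the first endpoint and $-1$ near the second, since $g$ changes from $0$ to $1$ and back along each unit translate of $\Gamma$. By the Poincaré inequality, the averages of $f$ on the unit balls at the two endpoints therefore differ by $O(\mathcal E(f)^{1/2})$.

Along $A_i$, at arclength $s$ from the nearer end, the density of $\mu$ is at least $ce^{(cs)\wedge\sqrt n}$. The reciprocals of these lower bounds have a bounded sum over unit steps along the arc. Chaining once more, the average at the endpoint on $A_i$ differs from $f_i$ by $O(\mathcal E(f)^{1/2})$.

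Thus $|f_1-f_0|^2\le K\mathcal E(f)$. With (3.2.5) this gives $1\le KZC$. □

PROOF OF THEOREM 3.1.1. The two lemmas give $C\ge cn^d\tilde C$ and $\tilde C\le e^{-c\beta}$. In the original metric,

$$B_\beta=-\tfrac12\nabla U+O(n/\beta),\qquad B^*_\beta=B_\beta-2b/\beta,\qquad |b|\le Kn .$$

For the first assertion, take $n$ comparable to a small multiple of $\beta$.

For the second, let $n/\beta\to0$ so slowly that $cn^d\ge\beta^d/\omega(\beta)$. Then $B_\beta$ and $B_\beta^*$ converge uniformly to $-\frac12\nabla U$. Also

$$|\nabla\cdot b|=|b\cdot\nabla(\beta U+\Psi)|\le Kn\beta,$$

which gives (6.1.7). Assumption A holds, the classes being $\{p_0\}$, $\{p_1\}$ and the components of $M\setminus(O_0\cup O_1)$. □

## 4. A fixed smooth drift.

### 4.1. The counter.

**4.1.1. THEOREM.** *Let $d\ge5$ and $\eta>0$. There are a flat torus of dimension $d$, a $C^\infty$ vector field $B$ on it and $c>0$ such that, for all large $\beta$,*

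$$\tilde C(\beta)\le e^{-c\beta}\quad\text{and}\quad C(\beta)\ge\beta^{d/2-1-\eta}\tilde C(\beta).$$

The proof proceeds in several steps. Let $m=d-4$, and let $q\ge2$ be an integer to be chosen at the end. Our machine has stacks $0,\dots,m$, which hold digits $0,\dots,q-1$ and blanks.

A control state consists of an index $1\le i\le m$, a direction, a carry $\gamma\in\{0,1\}$ and a flag $e\in\{0,1\}$. The instructions are as follows.

- **State $(i,\mathrm{out},\gamma,e)$ reads the top of stack $i$.** If it is a digit $k$, pop it, push $(k+\gamma)\bmod q$ on stack $0$, and replace $\gamma$ by $\lfloor(k+\gamma)/q\rfloor$. If it is a blank, push a blank on stack $i$, push the digit $0$ on stack $0$ if $e=1$, and pass to $(i,\mathrm{back},\gamma,e)$.
- **State $(i,\mathrm{back},\gamma,e)$ reads the top of stack $0$.** If it is a digit, pop it and push it on stack $i$. If it is a blank, push a blank on stack $0$ and pass to $(i+1,\mathrm{out},\gamma,e)$, or to $(1,\mathrm{out},1,\gamma)$ if $i=m$.

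A *sweep* is a maximal string of steps with the same index and direction. A *round* consists of $2m$ sweeps, beginning with $(1,\mathrm{out})$. Each round adds one to the number written on stacks $1,\dots,m$. After an overflow, the next round lengthens each of these $m$ words by one digit.

Initially the control is $(1,\mathrm{out},1,0)$, stacks $1,\dots,m$ hold the single digit $0$ above blanks, and stack $0$ is blank.

Given a large integer $n$, call a sweep *long* if it contains at least $n$ pops. The first long sweep starts at a step $T_*\ge q^{m(n-1)}-1$. Put $T=q^{m(n-2)}$.

We now represent each stack by a real number $y_i$. Let $\alpha=1/(8q)$, and give the symbols the codes $[\mathrm{blank}]=0$ and $[k]=4(k+1)$. Pushing $\sigma$ is the map $y_i\mapsto[\sigma]+\alpha y_i$, and popping is its inverse. A word $\sigma_1\sigma_2\cdots$ thus has the code $\sum_l\alpha^{l-1}[\sigma_l]\in[0,5q]$.

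Number the control states, and add a coordinate $y_*$ for them. For a control state $p$ reading stack $i$, a symbol $\sigma$ and $1\le\ell\le3/2$, consider the box

$$|y_*-4p|\le\ell,\qquad |y_i-[\sigma]|\le\ell,\qquad |y_{i'}|\le6q\ell\quad(i'\ne i).$$

These boxes are disjoint. Let $Q_\ell$ be their union.

On each box of $Q_{3/2}$, let $\Phi$ perform the stack operations of the corresponding instruction. Let it also send $y_*$, by an increasing affine map, into $4p'+[-\frac12,\frac12]$, where $p'$ is the next control state. We use disjoint target intervals for different boxes.

Then $\Phi$ maps finitely many disjoint boxes in $\mathbb R^{m+2}$ onto disjoint boxes by positive diagonal affine maps. It extends to the time-one map of a smooth, compactly supported, time-dependent field: shrink the boxes, move them along disjoint paths, and expand them.

A *$\delta$-orbit* is a sequence with $|y(t+1)-\Phi(y(t))|\le\delta$. It is a *run* as long as it stays in $Q_{3/2}$. Let $y^0$ be the code of the initial configuration.

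**4.1.2. LEMMA.** *Suppose $n\delta\alpha^{-n}$ is smaller than a suitable constant.*

(a) *A $\delta$-orbit starting within $\delta$ of $y^0$ executes the machine until the end of the first long sweep. Until then it stays in $Q_1$, at distance at least $1/4$ from the boundary.*

(b) *In a run, no $2m$ consecutive sweeps after a long sweep are all short.*

(c) *Every run of $Kn^2q^{mn}$ steps contains $n$ consecutive pops within one sweep.*

(d) *Let $y,y'$ be $\delta$-orbits starting within $\delta$ of $y^0$, and let $y'$ be a run before step $t'$. If $t\le T+1$ and $|y(t)-y'(t')|\le\delta$, then $t=t'$.*

PROOF. Suppose at most $n+1$ symbols are pushed on a stack and read again within $4m(n+1)$ steps. The accumulated error, after amplification by the pops, is at most $Kn\delta\alpha^{-n}$. The earlier content of the register contributes at most $9q\alpha=9/8$ when the last of these symbols is read. Since distinct codes differ by at least $4$, a run reads all these symbols correctly.

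(a) A blank is pushed only when the register has modulus at most $3/2$, and every stack receives one in each round. By induction, each register stays within $\frac32\alpha+Kn\delta\alpha^{-n}$ of the code of its word. This gives (a).

(b) A long outward sweep leaves $n$ fresh digits on stack $0$, so the next sweep is long. A long backward sweep leaves $n$ fresh digits on stack $i$. If the next $2m-2$ sweeps are short, these digits are read in time, and the following sweep is long.

(c) Suppose there is no long sweep. After one complete round, every stack consists of digits lying on a blank pushed during the run. From then on the run executes the machine. The words lengthen at least once in every $q^{mn}+2$ rounds, which leads to a contradiction.

(d) Follow $y'$ before step $t'$, and then $y$ from step $t$, extending $y$ without errors if necessary. This is a $2\delta$-orbit starting near $y^0$. By (a), its first long sweep starts at step $T_*$.

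By (a) applied to $y$, the part after $t'$ contains $2m$ complete short sweeps, and its first complete long sweep comes after them and starts at step $t'+T_*-t$. By (b), no long sweep precedes these short ones. Hence $t'+T_*-t=T_*$. □

### 4.2. The vector field.

Regard $y$ as a point of a large flat torus of dimension $m+2$. Let $x=(\vartheta,y)$ with $\vartheta\in\mathbb R/\mathbb Z$, and let $z\in\mathbb R/40\mathbb Z$. The total dimension is $m+4=d$. Our field has period $20$ in $z$ and is given by

$$B=\big(f(z)+\chi(z)g(x)\big)\partial_z+\chi(z)V(x)+\chi_0(z)V_0(x).$$

Its ingredients are smooth and chosen as follows.

- $V$ is $\partial_\vartheta$ plus a field in $y$ which is supported in $\vartheta\in[0.5,0.9]$ and realizes $\Phi$.
- $V_0$ acts separately on each coordinate of $x$ as a sine field, with sink $x^0=(-1/20,y^0)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-2,3]$ and is supported in $(-3,4)$, modulo $20$.
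- $\chi_0$ takes values in $[0,1]$, equals $1$ on $[4,16]$ and vanishes on $[-3,3]$, modulo $20$.
- $f$ has exactly four zeros per period, all simple. The zeros $0$ and $10$ are stable, and $1$ and $14$ are unstable. Moreover $f\ge100$ on $[-4,-1]$ and $\int_4^{10}f>\int_{10}^{14}|f|$.
- $g\ge0$ vanishes if $y\in Q_1$ or $\vartheta\notin[0.1,0.4]$. If $y\notin Q_{5/4}$ and $\vartheta\in[0.2,0.3]$, it is large enough to carry $z$ from $-1$ beyond $5/2$.

In the rest of this section time is rescaled, so that the diffusion has drift $B$ and noise $\beta^{-1/2}W$. Call the noise *$\delta$-small* if it oscillates by at most $\delta$ on each unit time interval.

Suppose the noise is $\delta$-small and $z\in[-1,2]$. By Gronwall's inequality, the values of $y$ at successive integer values of $\vartheta$ form a $K\delta$-orbit. If this orbit leaves $Q_{3/2}$, then $z$ exceeds $2$ during the next period. Once $z$ exceeds $2$, it moves on towards $10$.

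In each of the two *slabs* $z\in[4,16]$ mod $20$, all coordinates are independent one-dimensional diffusions. Let $\sigma$ be the time needed to leave a slab from its center $z=10$, and let $\Lambda=E\sigma$. We use the following classical facts about one-dimensional diffusions with small noise.

- **(S1)** $\Lambda=e^{H\beta+o(\beta)}$ with $H=2\int_{10}^{14}|f|$, and $\sigma/\Lambda$ converges in law to a unit exponential.
- **(S2)** The probabilities that $\sigma\le\beta^3$ and that the exit occurs at $z=4$ are at most $e^{-c\beta}$.
- **(S3)** Two independent copies of one coordinate, started anywhere, meet within time $\beta$ with probability at least $c$. For the coordinate $z$, the assertion is that they meet or one of them leaves the slab.

Fix $0<\varepsilon<1/8$.

**4.2.1. LEMMA.** *From any starting point, the expected time to reach the center of a slab is at most $\Theta=\exp(K\beta^{4\varepsilon})$.*

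PROOF. It suffices to reach a center in polynomial time with probability at least $\exp(-K\beta^{4\varepsilon})$.

Let $\delta'=\beta^{-1/2+\varepsilon}$, and choose $n'$ with $\alpha^{n'}\asymp\beta^{-1/2+2\varepsilon}$. Over any polynomial time the noise is $\delta'$-small with probability tending to one. Starting outside $z\in[-1,2]$ mod $20$, the process reaches a center or this region within time $K\log\beta$, with probability at least $c$. So we may start in this region, and we have to end the run.

By Lemma 4.1.2(c), within polynomial time one of two things happens. Either the run ends, or the register being read is within $13q\alpha^{n'}$ of the code $s$ of some word of $n'$ digits.

At the first step of the latter kind, let the noise move this register to $s+2\alpha^{n'}$ while $\vartheta\in[0,0.1]$, up to an error $K\delta'$. By the Cameron–Martin formula, this has probability at least

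$$c\exp(-K\beta\alpha^{2n'})\ge\exp(-K\beta^{4\varepsilon}).$$

If the run continues, it pops these $n'$ digits. The register then equals $2+o(1)$, which lies outside every box. So the run ends. □

### 4.3. Estimates for the two gaps.

Let $\delta=\beta^{-1/2+3\varepsilon}$, and let $n$ be maximal with $\alpha^n\ge\beta^{-1/2+4\varepsilon}$. Lemma 4.1.2 then applies to $K\delta$-orbits.

A *passage* is the part of the trajectory from an exit of a slab to the next visit to a center. Call it *good* if it starts at $z=-4$ mod $20$ with $|x-x^0|\le\delta$, and if its noise is $\delta$-small. A good passage ends at the center of the other slab.

Start the process at any point of a center. The time $\sigma$ is independent of $x$. By (S3), after time $\beta^3$ the law of $x$ is within $e^{-c\beta}$ of its Gibbs measure in total variation. That measure gives mass at most $Ke^{-c\beta\delta^2}$ to $\{|x-x^0|>\delta\}$. Using also (S2), Lemma 4.2.1 and Wald's identity, we get

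$$P(\text{the next passage is not good})\le K\Theta e^{-c\beta^{6\varepsilon}}.\tag{4.3.1}$$

**4.3.2. LEMMA.** $\tilde C(\beta)\le K/(\Lambda T)$.

PROOF. Let $G$ be the set of points lying on good passages that start at $z=-4$. Along such a passage, let $\tau$ be the continuous lift of $\vartheta$ which starts near $-1/20$. Assign to each point the value

$$h=(\tau_+\wedge T)/T,$$

with $h=1$ once $z$ has exceeded $2$. When $\tau$ first reaches $0$, we have $z\in[-1,1/2]$ and $y=y^0+O(\delta)$. By Lemma 4.1.2(a), $z\le1/2$ as long as $\tau\le T$.

We claim that $h$ is well defined on $G$, and that

$$|h(p)-h(p')|\le\mathrm{dist}(p,p')/T\quad\text{if }p,p'\in G\text{ and }\mathrm{dist}(p,p')\le\delta.\tag{4.3.3}$$

We may assume that $\tau<T$ at $p$. Then $z\le1$ at $p'$, so the passage through $p'$ has been a run at all its earlier steps, except possibly the last.

Transport both points along $V$ to an integer value of $\vartheta$. Go backwards, unless one of them is within $0.09$ of the next integer, in which case go forwards. We obtain points $y(t)$ and $y'(t')$ of two $K\delta$-orbits, at distance at most $K\delta$. Lemma 4.1.2(d) gives $t=t'$. So the two values of $\tau$ differ only by the local difference of $\vartheta$, which proves (4.3.3).

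Set $h=0$ on the slab preceding these passages and $h=1$ on the slab following them. This agrees with the values at nearby points of $G$. By McShane's theorem, $h$ extends to the strip $-4\le z\le4$ with Lipschitz constant $1/\delta$. On the second strip, use $1-h$ translated by $20$.

By (4.3.3), $|\nabla h|\le1/T$ almost everywhere on the closure of $G$. Also $\nabla h=0$ almost everywhere on $\{h=0\}\cup\{h=1\}$.

A good passage spends a time at most $KT$ at points with $0<h<1$. After the first violation of goodness, the expected remaining time of a passage is at most $\Theta+1$. Hence, by (4.3.1),

$$E\int_{\text{passage}}|\nabla h|^2dt\le\frac KT+K\delta^{-2}\Theta^2e^{-c\beta^{6\varepsilon}}\le\frac KT .$$

Cut the trajectory into cycles, each consisting of a stay in a slab and a passage. The invariant distribution is the normalized occupation measure of a stationary cycle [Khasminskii (2012), Chapter 4]. A cycle has mean length at least $\Lambda$, so $\mathcal E(h)\le K/(\Lambda T)$.

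Finally, $\Theta=o(\Lambda)$, and by symmetry each slab has mass $\frac12-o(1)$. Thus $h$ has variance at least $c$. □

**4.3.4. LEMMA.** $C(\beta)\ge c\beta/\Lambda$.

PROOF. Fix one slab. By Lemma 4.2.1, (S1) and (4.3.1), the process reaches its center before time $\Lambda/3$ with probability at least $c$, from any starting point.

After this visit, (S1) shows that it remains in the slab until time $\Lambda/2$ with probability at least $c$. It also shows that the first exit falls in $[\Lambda/2,\Lambda/2+\beta^3]$ with probability $o(1)$.

Run two copies independently until time $\Lambda/2$. If both are then in the slab, let each pair of coordinates coalesce when they meet, as long as both copies stay in the slab. With probability at least $c$, both are in the slab at time $\Lambda/2$ and remain there for a further time $\beta^3$. By (S3), the probability that they do so without coalescing is $o(1)$.

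Hence any two transition probabilities at time $\Lambda$ are at total variation distance at most $1-c$. Every nonzero eigenvalue of the rescaled generator $-\beta^{-1}L$ therefore has real part at least $c/\Lambda$. □

PROOF OF THEOREM 4.1.1. By (S1) and Lemma 4.3.2, $\tilde C\le e^{-c\beta}$. The two lemmas give $C/\tilde C\ge c\beta T$, and

$$T\asymp\beta^{\,m(1/2-4\varepsilon)\log q/\log(8q)} .$$

Choose $\varepsilon$ small and $q$ large, so that the exponent exceeds $m/2-\eta$. Since $1+m/2=d/2-1$, the theorem follows. □

## APPENDIX

**A.1. Proof of Lemma 2.1.3.** We follow the standard semiconcavity argument for viscous Hamilton–Jacobi equations [cf. Anantharaman, Iturriaga, Padilla and Sánchez-Morgado (2005)].

The gradient bound follows from (2.1.2) and Schauder's estimates on balls of radius $1/\beta$. The function $u=-\beta^{-1}\log\rho$ solves

$$-\frac1{2\beta}\Delta u+\frac12|\nabla u|^2+B\cdot\nabla u-\frac1\beta\nabla\cdot B=0 .$$

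Thus $|\nabla u|\le K$ and $|\Delta u|\le K\beta$.

Let $\theta\ge0$ be the maximum of $\nabla^2u(v,v)$ over unit tangent vectors, attained at $(x,v)$. Then $|\nabla^2u|\le K(\theta+\beta)$ everywhere, and $\nabla_v\nabla u=\theta v$ at $x$. Extend $v$ by radial parallel transport. At $x$, the function $\nabla^2u(v,v)$ has zero gradient and nonpositive Laplacian.

Differentiate the equation twice in the direction $v$, and commute derivatives. The quadratic term produces $|\nabla_v\nabla u|^2=\theta^2$. The curvature terms are $O(1+|\nabla^2u|/\beta)$, and the terms containing derivatives of $B$ are $O(1+\theta)$. Therefore $\theta^2\le K(1+\theta)$, so $\theta\le K$. □
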